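\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tv}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\bl}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Achievability Proof for Layered Synthesis of Hyper-Chain Gaussian Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moharrer, Wei, Amariucai and Deng gave an achievable rate region for the layered synthesis of latent Gaussian trees with hyper-chain structure. We give a short, self-contained proof of its achievability. The latent index carries magnitudes, the sign index carries signs, and one use of Jensen's inequality treats a layer together with the error it inherits. Achievability means here that the output of every layer has vanishing expected total variation error, and that the joint law of all variables is asymptotically correct on average over the code. The original criterion, read literally, cannot be met by any finite code. We also link the layers differently, and show that the original linking fails on some two-layer trees. With fair signs and one further inequality, the same rates are achieved in the original slot-by-slot codebook format.
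\end{abstract}

\section{Introduction}

A long sequence of independent Gaussian vectors can be imitated by choosing a word at random from a finite list and adding noise. The rate of the list measures how much shared randomness the imitation uses. When the target is a \textit{latent Gaussian tree}, the hidden nodes can be arranged in layers, each of which drives the one below.

Moharrer \textit{et al.}~\cite{src} give every layer two codebooks, one for the hidden values and one for the correlation signs that the observed nodes leave undetermined. Their main result \cite[Theorem 4]{src} says that, for a tree with \textit{hyper-chain} structure, two mutual information inequalities per layer suffice for synthesis. This paper gives a short proof of that result, under a fidelity criterion made precise in Section~\ref{sec:form}. A small example shows the idea.

\subsection{Motivating Case Study}

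Take two adjacent hidden nodes $Y_1,Y_2$ with sign variables $B_1,B_2$. Attach the observed leaves $X_1,X_2$ to the first and $X_3,X_4$ to the second. A leaf $r$ with parent $s$ satisfies
\[
X_r=\gamma_rB_sY_s+Z_r .
\]
Only the products $U_s=B_sY_s$ reach the leaves. The vector $U=(U_1,U_2)$ is Gaussian and independent of $B$, so $Y$ is a Gaussian vector with scrambled signs. Fair scrambling leaves only the magnitudes $\abs{U}=(\abs{U_1},\abs{U_2})$. For fair signs the inequalities of \cite{src} therefore read
\[
R_Y\ge I(\abs{U};X),\qquad R_Y+R_B\ge I(U;X).
\]
This suggests an array of sequences with $2^{NR_Y}$ rows and $2^{NR_B}$ columns, in which the entries of a row share their magnitudes. Seen from the transmitted entry, the output density has three parts. The other rows contribute the target density on average. The first inequality makes the rest of the same row negligible, and the second makes the entry itself negligible.

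\subsection{Related Works}

Approximating an output distribution with a finite codebook goes back to Wyner~\cite{wyner} and to Han and Verd\'u~\cite{hv}. Cuff~\cite{cuff} develops the tool as the \textit{soft covering lemma} and extends it to superposition codebooks. Steinberg~\cite{steinberg} treats two independent codebooks, and Frey \textit{et al.}~\cite{frey} treat continuous alphabets.

The region studied here appears in \cite{src} and \cite{later}, after special cases in \cite{conf}. The argument in \cite[Appendix D]{src} invokes soft covering twice, constructs an auxiliary distribution, and compares it with the synthesized one through two further lemmas of \cite{cuff}. Its second use of soft covering needs a larger rate than the theorem assumes (Corollary~\ref{cor:limits}).

Our covering estimate uses a known method. Conditioning on the transmitted word and applying Jensen's inequality to the others is found in Hayashi~\cite{hayashi}, Hou and Kramer~\cite{hk}, and Yassaee \textit{et al.}~\cite{yag}. Applying this to the fidelity $\int\sqrt{pq}$ is due to Yassaee~\cite{yassaee}. Lemma~\ref{lem:cover} is a superposition covering lemma of the kind in \cite{cuff}, proved in this way, and choosing a parent word by its likelihood also follows \cite{cuff}. Sign-flip symmetry is already used in \cite[Appendix C]{src}. What we add is the reduction to magnitudes, the two nested codes, and a form of the estimate that can be iterated down the tree.

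\subsection{Contributions}

All coding results concern hyper-chain trees, the criteria (S1) and (S2) of Section~\ref{sec:form}, and codebook sizes $2^{NR+o(N)}$.

$\bullet$ We prove that the whole region of \cite[Theorem 4]{src} is achievable, for any number of layers and any sign probabilities. The proof is contained in Appendices~\ref{app:sign}--\ref{app:main}. It uses data processing, the weak law of large numbers, and the inequalities of Jensen and Cauchy--Schwarz. It needs no covering theorem, no typical sets, and no separate analysis of error propagation.

$\bullet$ The first step of the proof also gives the optimality of fair signs \cite[Theorem 3]{src}, with uniqueness. A few lines replace a Hessian and Lagrange multiplier computation.

$\bullet$ In our main code the sign index acts on a whole block, whereas in \cite{src} it acts slot by slot. As a supplement, we achieve the same rates slot by slot, using fair signs.

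$\bullet$ We show that our changes to the fidelity criterion and to the linking of layers remove requirements that cannot be met.

\subsection{Paper Organization}

Section~\ref{sec:form} sets up the model and the criteria. Section~\ref{sec:info} simplifies the mutual information terms. Section~\ref{sec:rates} gives the codes and their limits, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{The signal model}

Consider a centered Gaussian tree with unit variances, whose edge correlations have absolute values in $(0,1)$. Layer $l\in\{0,\dots,L\}$ consists of the nodes at distance $l$ from the set of observed nodes. The tree is a \textit{hyper-chain} if each node below the top layer has exactly one neighbor in the layer above and none in its own.

Fix one choice of the correlation signs, and let $U^{(l)}$ be the resulting Gaussian vector at layer $l$, with $U^{(0)}=X$. Then
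\begin{equation}\label{eq:model}
U^{(l)}=\Gamma^{(l)}U^{(l+1)}+Z^{(l)},\qquad 0\le l<L .
\end{equation}
The noise $Z^{(l)}$ has independent nondegenerate Gaussian coordinates and is independent of the higher layers. The matrix $\Gamma^{(l)}=[\gamma_{rs}]$ has one nonzero entry in each row and at least one in each column.

Each hidden node $r$ has a sign $B_r\in\{-1,1\}$ with $\Pr(B_r=1)=\pi_r$. The signs are independent of each other and of all the $U^{(l)}$. A sign is \textit{fair} if $\pi_r=1/2$. Observed nodes have sign $1$. Put
\[
Y^{(l)}=B^{(l)}\circ U^{(l)},
\]
where the product $\circ$, like the absolute value, acts coordinatewise. Multiplying \eqref{eq:model} by $B^{(l)}$ gives a channel from $Y^{(l+1)}$ to $Y^{(l)}$ with gains $\gamma_{rs}B^{(l)}_rB^{(l+1)}_s$ and the same noise law. This is the model of \cite[(2)--(3)]{src}.

Bold letters denote blocks of $N$ time slots. The letter $p$ denotes any marginal or conditional law of $N$ independent copies of the model. Total variation is $\tv{q-p}=\frac12\int\abs{q-p}$.

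\subsection{Synthesis Approach Formulation}

At each layer $l\ge1$, a code has a latent index $i\le M_l$ and a sign index $j\le K_l$, where
\[
M_l=2^{NR_{Y^{(l)}}+o(N)},\qquad K_l=2^{NR_{B^{(l)}}+o(N)} .
\]
The index $j$ names a sign codeword $\bl b_j$. As in \cite{src}, the $i$-th latent codeword is a family of sequences, from which $j$ selects one member $\bl y_{ij}$. Write $\bl u_{ij}=\bl b_j\circ\bl y_{ij}$, with a superscript for the layer when needed. We use two formats.

\textit{Magnitude format:} $\abs{\bl y_{ij}}$ depends only on $i$, so the sign index affects nothing but signs.

\textit{Table format:} the symbol of $\bl y_{ij}$ in slot $t$ is $T_{i,t}(b_{j,t})$, where the table $T_{i,t}$ has one entry for each sign vector. This is the format of \cite[Algorithm 1]{src}.

The code also assigns to each pair $(i,j)$ below the top a \textit{parent} pair in the next layer up. To draw a sample, choose a uniform pair at layer $1$, follow its parents to the top, and send its word through the last channel, as in \cite[Algorithm 2]{src}. This produces $\bl W=(\bl X,\bl Y,\bl B)$, containing all layers.

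For a fixed code, a uniform pair at layer $l+1$ gives the channel \eqref{eq:model} the output density
\begin{equation}\label{eq:q}
q_l(\bl v)=\frac1{M_{l+1}K_{l+1}}\sum_{i,j}p\big(\bl v\mid \bl u^{(l+1)}_{ij}\big).
\end{equation}
Nonnegative rates are \textit{achievable} if there are random codes with the following properties as $N\to\infty$.
\begin{itemize}
\item[(S1)] $\epsilon_l:=\E\tv{q_l-p}\to0$ for $0\le l<L$.
\item[(S2)] The law of $\bl W$, averaged over the code, is within $o(1)$ of $p$ in total variation.
\end{itemize}
Here $q_0$ is the density of the synthesized $\bl X$. Multiplication by a sign block preserves total variation. Hence (S1) says that $p_{\bl Y^{(l)}\mid\bl B^{(l)}=\bl b}$ is synthesized for all $\bl b$ at once.

\begin{rmk}
Criterion (S1) is the synthesis requirement 6) of \cite[Appendix D]{src}, and for $l=0$ it is the definition in \cite[(5)]{conf}. The definition \cite[(4)]{src}, read literally, asks that the law of all of $\bl W$ \textit{given the code} approach $p$. No code can do this, since $\bl Y$ then takes finitely many values and the distance equals $1$. We therefore average over the code in (S2).
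\end{rmk}

\section{Mutual Information under Sign Singularity}\label{sec:info}

Theorem~\ref{thm:sign}, proved in Appendix~\ref{app:sign}, removes the sign variables from the rate conditions.

\begin{thm}\label{thm:sign}
{\it Let $U$ and $V$ be the Gaussian vectors of \eqref{eq:model} on two disjoint nonempty sets of nodes, the first of them hidden. Let $B$ be the signs of the first set, and $Y=B\circ U$. Then
\[
I(Y,B;V)=I(U;V),\qquad I(Y;V)\ge I(\abs{U};V).
\]
The inequality is an equality if and only if all signs in $B$ are fair.}
\end{thm}

Taking all hidden nodes for $U$, and $V=X$, gives \cite[Theorem 3]{src}.

\section{Achievable Rate Regions for Successive Synthesis}\label{sec:rates}

\subsection{The basic scheme}

We build the code from the top down. Suppose the layers above $l$ are complete. A \textit{trial} picks a uniform pair $m$ at layer $l+1$ and sends its word through \eqref{eq:model}. Its outcome is $(m,\bl u)$, where $\bl u$ has density $q_l$. At the top there is no $m$, and a trial draws $\bl u$ from $q_L:=p$. Layer $l$ is built in three steps.
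\begin{enumerate}
\item For each $i$, run an independent trial and keep only the magnitudes $\bl a_i=\abs{\bl u}$.
\item For each $(i,j)$, independently draw $(m_{ij},\bl u_{ij})$ from the law of a trial conditioned on $\abs{\bl u}=\bl a_i$. The parent of $(i,j)$ is $m_{ij}$.
\item Independently draw the Bernoulli sign codewords $\bl b_j$, and put $\bl y_{ij}=\bl b_j\circ\bl u_{ij}$.
\end{enumerate}
Step 2 is a finite random choice. For a sign block $\bl s$, the outcome $(m,\bl s\circ\bl a_i)$ has probability proportional to $p(\bl s\circ\bl a_i\mid\bl u^{(l+1)}_m)$. At the top the weight is $p(\bl s\circ\bl a_i)$.

Lemma~\ref{lem:cover}, proved in Appendix~\ref{app:cover}, analyzes such an array. Its conclusion about $q$ has the same form as its hypothesis about $Q$, so it can be applied layer after layer.

\begin{lem}\label{lem:cover}
{\it Let $(U,V)$ be a nondegenerate Gaussian vector, and $A=\abs{U}$. For each $N$ let $Q$ be a positive, possibly random, density for $\bl U$, with $\E\tv{Q-p}\to0$. Let $(\bl u_{ij})$ be an $M\times K$ array in which, given $Q$, each entry has density $Q$. Suppose that, given $Q$ and any one entry $\bl u_{ij}$,
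\begin{itemize}
\item[(a)] each entry of another row has density $Q$;
\item[(b)] each other entry of row $i$ has law $Q(\,\cdot\mid\bl A=\abs{\bl u_{ij}})$.
\end{itemize}
Let $M=\lceil2^{NR}\rceil$ and $K=\lceil2^{NR'}\rceil$, where $R>I(A;V)$ and $R+R'>I(U;V)$. Then $q=\frac1{MK}\sum_{i,j}p(\,\cdot\mid\bl u_{ij})$ satisfies $\E\tv{q-p}\to0$.}
\end{lem}

The main theorem follows by induction, as shown in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
{\it Consider a hyper-chain Gaussian tree with $L$ hidden layers and arbitrary sign probabilities. Suppose that nonnegative rates satisfy, for $0\le l<L$,
\begin{equation}\label{eq:region}
\begin{aligned}
R_{Y^{(l+1)}}+R_{B^{(l+1)}}&\ge I\big(Y^{(l+1)},B^{(l+1)};Y^{(l)}\mid B^{(l)}\big),\\
R_{Y^{(l+1)}}&\ge I\big(Y^{(l+1)};Y^{(l)}\mid B^{(l)}\big).
\end{aligned}
\end{equation}
Then codes in the magnitude format achieve these rates in the sense of (S1) and (S2). The averaged law of $\bl W$ is exactly $p$.}
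\end{thm}

\subsection{The case with slot-by-slot selection}

Step 2 needs a conditional draw because the signs of a correlated Gaussian vector depend on its magnitudes. After whitening they do not, and a fair sign codeword can supply them directly. Lemma~\ref{lem:white} shows that a suitable whitening costs no rate. It is proved, together with Theorem~\ref{thm:table}, in Appendix~\ref{app:table}. Neither is needed for Theorem~\ref{thm:main}.

\begin{lem}\label{lem:white}
{\it In a hyper-chain, let $U=U^{(l)}$ and $V=U^{(l-1)}$. There is an invertible matrix $C$ such that $G=C^{-1}U$ is standard normal and $I(\abs{G};V)\le I(\abs{U};V)$.}
\end{lem}

\begin{thm}\label{thm:table}
{\it For a hyper-chain, suppose that nonnegative rates satisfy \eqref{eq:region} for some sign probabilities. Then codes in the table format achieve these rates in the sense of (S1) and (S2), with fair signs in the sign codebooks and in the target law of $\bl W$.}
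\end{thm}

For a star, this code is the pair of independent codebooks in \cite[Example 1]{src}.

\subsection{Requirements that cannot be met}

The next lemma is the usual information-spectrum converse (cf.~\cite{hv}). It and its corollary are proved in Appendix~\ref{app:limits}.

\begin{lem}\label{lem:list}
{\it Assume (S2). Let $F$ be a function of the hidden variables in one slot. Suppose the block $\bl F$ always lies in a list of at most $2^{NR+o(N)}$ blocks determined by a random object $\mathcal C$. If $R<I(F;X)$, then $\E\tv{P_{\bl X\mid\mathcal C}-p}\to1$.}
\end{lem}

\begin{cor}\label{cor:limits}
{\it Take fair signs and codes satisfying (S2).
\begin{itemize}
\item[(i)] If $R_{Y^{(1)}}<I(U^{(1)};X)$, the law of $\bl X$ given the code and the first-layer sign index does not approach $p$. Such rates occur in \eqref{eq:region} for every hyper-chain.
\item[(ii)] There are a two-layer hyper-chain and rates in the interior of \eqref{eq:region} for which (S1) fails whenever the parent of $(i,j)$ depends on $i$ alone.
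\end{itemize}}
\end{cor}

Part (i) rules out the independence from the sign index that is asserted as an intermediate step in \cite[Appendix D]{src}. Independence of $\bl X$ and $\bl B$ does hold on average over the code in Theorem~\ref{thm:main}. Part (ii) applies to Algorithms 1 and 2 of \cite{src}, where a whole latent codeword descends from one upper pair. This is why our parents depend on both indices.

\section{Conclusion}\label{sec:concl}

Once the signs are absorbed into the hidden variables, a hyper-chain is a Gaussian Markov chain. The conditions of \cite{src} then suffice for a superposition code whose rows are labeled by magnitudes, and one estimate per layer proves achievability in the sense of (S1) and (S2). We have not treated the extensions to other tree shapes in \cite[Sections IV-B and IV-C]{src}, or the table format with biased sign codewords. The latter would add no rates to \eqref{eq:region}, by Theorem~\ref{thm:sign}.

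\appendices

\section{Proof of Theorem \ref{thm:sign}}\label{app:sign}

The pairs $(Y,B)$ and $(U,B)$ determine each other, and $B$ is independent of $(U,V)$. This gives the identity. The inequality is data processing, because $\abs{U}=\abs{Y}$. If $B$ is fair, the sign vector of $Y$ is uniform and independent of $(U,V)$, so equality holds.

Conversely, equality makes $V$ and $Y$ independent given $\abs{U}$. Since $(U,V)$ and $(-U,-V)$ have the same law, $\E[V\mid Y]=\E[V\mid\abs{U}]=0$. Hence
\[
0=\E[Y_rV]=(2\pi_r-1)\,\E[U_rV].
\]
Each entry of $\E[U_rV]$ is a product of nonzero edge correlations, so $\pi_r=1/2$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

Choose $(i,j)$ uniformly, and send $\bl U=\bl u_{ij}$ through the channel to obtain $\bl V$. Given $Q$ and the array, $\bl V$ has density $q$. Given $Q$ alone, $(\bl U,\bl V)$ has density $Q(\bl u)p(\bl v\mid\bl u)$, whose marginals and conditionals we also denote by $Q$.

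Given $(Q,i,j,\bl U)$, the output $\bl V$ is independent of the array. Split the sum defining $q$ into the other rows, the rest of row $i$, and the entry $(i,j)$. By (a) and (b),
\begin{multline}\label{eq:key}
\E\Big[\frac{q(\bl V)}{p(\bl V)}\;\Big|\;Q,i,j,\bl U,\bl V\Big]\\
\le\frac{Q(\bl V)}{p(\bl V)}+\frac{Q(\bl V\mid\bl A)}{M\,p(\bl V)}+\frac{p(\bl V\mid\bl U)}{MK\,p(\bl V)}=:D .
\end{multline}

We check that $D\to1$ in probability. If $\bl F$ is any of $\bl V$, $\bl A$ and $(\bl A,\bl V)$, then
\[
\E\Big|\frac{p(\bl F)}{Q(\bl F)}-1\Big|=2\,\E\tv{Q_{\bl F}-p_{\bl F}}\le2\,\E\tv{Q-p}\to0 .
\]
So $Q(\bl V)/p(\bl V)$ and $Q(\bl V\mid\bl A)/p(\bl V\mid\bl A)$ tend to $1$ in probability. The law of $(\bl U,\bl V)$ is within $o(1)$ of $p$, and $I(A;V)\le I(U;V)<\infty$. The weak law of large numbers therefore gives, in probability,
\begin{align*}
\frac1N\log_2\frac{p(\bl V\mid\bl A)}{p(\bl V)}&\to I(A;V)<R,\\
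\frac1N\log_2\frac{p(\bl V\mid\bl U)}{p(\bl V)}&\to I(U;V)<R+R'.
\end{align*}
Thus the three terms of $D$ tend to $1$, $0$ and $0$.

Put $\Phi=\int\sqrt{pq}\in[0,1]$. Conditional Jensen's inequality for the convex decreasing function $x^{-1/2}$, together with \eqref{eq:key}, gives
\[
\E\Phi=\E\Big[\Big(\frac{q(\bl V)}{p(\bl V)}\Big)^{-1/2}\Big]\ge\E\big[D^{-1/2}\big]\ge1-o(1).
\]
By Cauchy--Schwarz,
\[
\tv{q-p}=\tfrac12\int\abs{\sqrt q-\sqrt p}\,(\sqrt q+\sqrt p)\le\sqrt{1-\Phi^2}.
\]
Hence $\E\tv{q-p}\le\sqrt{1-(\E\Phi)^2}\to0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Given $B^{(l)}$, the vectors $Y^{(l)}$ and $U^{(l)}$ determine each other. Also, $B^{(l)}$ is independent of $(Y^{(l+1)},B^{(l+1)},U^{(l)})$. So in \eqref{eq:region} we may replace $Y^{(l)}$ by $U^{(l)}$ and drop the conditioning. Theorem~\ref{thm:sign} then gives, for $1\le l\le L$,
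\begin{equation}\label{eq:reduced}
\begin{aligned}
R_{Y^{(l)}}+R_{B^{(l)}}&\ge I\big(U^{(l)};U^{(l-1)}\big),\\
R_{Y^{(l)}}&\ge I\big(\abs{U^{(l)}};U^{(l-1)}\big).
\end{aligned}
\end{equation}
Fix $\delta>0$, and use the basic scheme with $M_l=\lceil2^{N(R_{Y^{(l)}}+\delta)}\rceil$ and $K_l=\lceil2^{NR_{B^{(l)}}}\rceil$. It has the magnitude format, since $\abs{\bl y_{ij}}=\bl a_i$.

\textit{Criterion (S1).} Given the code above layer $l$, the rows at layer $l$ are independent and each entry has density $q_l$. The entries of a row are independent given their common magnitudes. So (a) and (b) hold with $Q=q_l$. By \eqref{eq:reduced} and Lemma~\ref{lem:cover}, $\epsilon_l\to0$ implies $\epsilon_{l-1}\to0$. The induction starts from $q_L=p$, that is, $\epsilon_L=0$.

\textit{Criterion (S2).} Let $\bl W_l$ list the words $(\bl u,\bl b)$ of a uniform pair at layer $l$ and of all its ancestors. Then $\bl W_L$ has law $p$. For $l<L$, condition on the code above layer $l$. By Steps 1 and 2, $(m_{ij},\bl u_{ij})$ has the law of a trial: the parent is uniform, and $\bl u_{ij}$ is its output through \eqref{eq:model}. The word $\bl b_j$ is an independent Bernoulli block. Thus $\bl W_l$ is distributed as $\bl W_{l+1}$ extended by one step of the true model, and it has law $p$ by induction. The last channel adds $\bl X$ with its true conditional law.

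Since $\delta>0$ was arbitrary, we may let $\delta=\delta_N\to0$ slowly enough that (S1) still holds. This gives the required codebook sizes. \hfill$\blacksquare$

\section{Proofs of Lemma \ref{lem:white} and Theorem \ref{thm:table}}\label{app:table}

\textit{A scalar inequality.} Let $Z,Z'$ be independent standard normal variables, and put $f(\lambda)=I(\abs{Z'};\sqrt\lambda Z'+Z)$. We claim that, for $S\sim N(\mu,\lambda)$ independent of $Z$, with $\lambda>0$,
\begin{equation}\label{eq:scalar}
I(\abs{S};S+Z)\ge f(\lambda).
\end{equation}
Equality holds at $\mu=0$, and $I(S;S+Z)$ does not depend on $\mu$. So it suffices to show that $I(S;S+Z\mid\abs{S})$ is largest at $\mu=0$.

The I-MMSE identity \cite{gsv} states that, for any $S$ of finite variance independent of $Z$, and in nats,
\[
I(S;S+Z)=\tfrac12\int_0^1\E\Var(S\mid\sqrt s\,S+Z)\,ds .
\]
Applying it conditionally on $\abs{S}$, we need only show that $e_s=\E\Var(S\mid\sqrt s\,S+Z,\abs{S})$ is largest at $\mu=0$.

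The magnitude of an $N(t,1)$ variable has density $2\varphi(a)e^{-t^2/2}\cosh(ta)$ at $a>0$, where $\varphi$ is the standard normal density. The conditional variance given this magnitude is $a^2/\cosh^2(ta)$. Its mean is
\[
\psi(t)=e^{-t^2/2}\,\E\big[Z^2/\cosh(tZ)\big],
\]
which is even and decreasing in $\abs{t}$. Given $\sqrt s\,S+Z$, the variable $S$ is $N(\hat S,\tau^2)$, where $\tau^2=\lambda/(1+s\lambda)$ and $\hat S\sim N(\mu,\lambda-\tau^2)$. Hence $e_s=\tau^2\,\E\psi(\hat S/\tau)$. The superlevel sets of $\psi$ are centered intervals. A normal law of fixed variance gives such an interval the most mass when its mean is zero (the scalar case of \cite{anderson}). This proves \eqref{eq:scalar}.

\textit{Proof of Lemma~\ref{lem:white}.} Let $\Gamma$ be the gain matrix from $U$ to $V$, and $\Sigma$ the diagonal noise covariance. In a hyper-chain, $\Gamma^{\top}\Sigma^{-1}\Gamma=\Delta^2$ with $\Delta$ positive and diagonal. Replace $V$ by the sufficient statistic $\Delta^{-1}\Gamma^{\top}\Sigma^{-1}V$. Then $V=S+Z$, where now $S=\Delta U$ and $Z$ is an independent standard normal vector.

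Let $H$ be the symmetric positive square root of $\Cov(S)$, and put $C=\Delta^{-1}H$. Then $G=C^{-1}U$ is standard normal and $V=HG+Z$. Since $H$ is symmetric, $J=\mathrm{Id}+H^2$ is both the covariance of $V$ and the inverse covariance of $G$ given $V$.

Let $J_r$ be the leading $r\times r$ block of $J$, and define $1+\lambda_r=\det J_r/\det J_{r-1}$, with $\det J_0=1$. The matrix $J_r$ is the covariance of $V_{\le r}$, and also the inverse covariance of $G_{\le r}$ given $(V,G_{>r})$. Therefore
\[
\Var(S_r\mid V_{<r})=\lambda_r,\qquad \Var(G_r\mid V,G_{>r})=\frac1{1+\lambda_r}.
\]
The first identity, the chain rule and \eqref{eq:scalar} give
\[
I(\abs{U};V)\ge\sum_rI(\abs{S_r};V_r\mid V_{<r})\ge\sum_rf(\lambda_r).
\]
By the second, the centered Gaussian observation $(V,G_{>r})$ has a sufficient statistic for $G_r$ of the form $\sqrt{\lambda_r}\,G_r$ plus independent standard normal noise. The chain rule now gives
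\[
I(\abs{G};V)\le\sum_rI(\abs{G_r};V,G_{>r})=\sum_rf(\lambda_r).
\]
This proves the lemma. \hfill$\blacksquare$

\textit{Proof of Theorem~\ref{thm:table}.} The rates satisfy \eqref{eq:reduced}. Use the sizes of Appendix~\ref{app:main} and build the code from the top down. At layer $l$, take $C$ from Lemma~\ref{lem:white}, acting slot by slot. For each $i$, run an independent trial with output $\bl u$, and multiply $C^{-1}\bl u$ by fresh fair signs to obtain $\bl g_i$. Draw independent fair sign codewords $\bl b_j$, and define the tables
\[
T_{i,t}(\beta)=\beta\circ C(\beta\circ g_{i,t}).
\]
Then $\bl u_{ij}=C(\bl b_j\circ\bl g_i)$. For $l<L$, draw the parent $m$ of $(i,j)$ with probability proportional to $p(\bl u_{ij}\mid\bl u_m^{(l+1)})$.

Let $Q$ be the density of $\bl g_i$ given the upper code. It is invariant under sign changes. So is $p_{\bl G}$, and hence $\tv{Q-p_{\bl G}}\le\tv{q_l-p}$. By this invariance, each entry of the array $(\bl b_j\circ\bl g_i)$ has density $Q$ and is independent of $\bl b_j$. Given $\bl b_j$ and $\bl g_i$, an entry in another row has density $Q$, and another entry in row $i$ has magnitudes $\abs{\bl g_i}$ and uniform signs. These are conditions (a) and (b). By Lemma~\ref{lem:white}, Lemma~\ref{lem:cover} applies to $(G,U^{(l-1)})$, and (S1) follows by induction.

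For (S2), define $\bl W_l$ as in Appendix~\ref{app:main}. Again $\bl W_L$ has law $p$. For $l<L$, given the upper code, $\bl u_{ij}$ is independent of $\bl b_j$, and its law is within $2\tv{q_l-p}$ of $q_l$. If that law were exactly $q_l$, Bayes' rule would make $(m,\bl u_{ij})$ a trial, and the induction step of Appendix~\ref{app:main} would apply. So layer $l$ adds at most $2\epsilon_l$ to the distance from $p$, and the total is at most $2\sum_{l=1}^{L-1}\epsilon_l\to0$. Finally let $\delta\to0$ slowly. \hfill$\blacksquare$

\section{Proofs of Lemma \ref{lem:list} and Corollary \ref{cor:limits}}\label{app:limits}

\textit{Proof of Lemma~\ref{lem:list}.} Choose $R<\theta<I(F;X)$. Let $\mathcal E$ be the set of $\bl x$ such that $p(\bl x\mid\bl f)>2^{N\theta}p(\bl x)$ for some $\bl f$ in the list. This set is determined by $\mathcal C$. The union bound gives $p(\mathcal E)\le2^{N(R-\theta)+o(N)}\to0$. By (S2) and the weak law, $\Pr(\bl X\in\mathcal E)\to1$. \hfill$\blacksquare$

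The same test explains the $o(N)$ in the codebook sizes. Suppose $M_1K_1\le2^{NI}$, where $I=I(U^{(1)};X)$. Taking $F=U^{(1)}$ and the threshold $2^{NI+N^{1/4}}$, the central limit theorem gives $\liminf\epsilon_0\ge1/2$.

\textit{Proof of Corollary~\ref{cor:limits}.} Write $U=U^{(1)}$ and $A=\abs{U}$. With fair signs, the lower bound on $R_{Y^{(1)}}$ in \eqref{eq:region} is $I(A;X)$. Let $U_r$ be the parent of the leaf $X_1$. By symmetry, the sign of $U_r$ is fair given $A$. Therefore
\begin{align}
I(U;X)-I(A;X)&\ge I(U_r;X_1\mid A)\notag\\
&=I(U_r;X_1\mid\abs{U_r})=:c>0,\label{eq:gap}
\end{align}
where $c$ depends only on the correlation along that leaf edge.

For (i), apply Lemma~\ref{lem:list} with $F=U$, and let $\mathcal C$ be the code together with the sign index. The list has $M_1$ members. By \eqref{eq:gap}, the region \eqref{eq:region} contains rates with $R_{Y^{(1)}}<I(U;X)$.

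For (ii), take two adjacent top nodes, each with two hidden children, each of which has two observed leaves. Fix the correlations on the top edge and the leaf edges, and let the four others tend to $1$. Then
\[
I(U;X)-I(U^{(2)};X)=\frac12\log_2\frac{\det\Cov(X\mid U^{(2)})}{\det\Cov(X\mid U)}\to0,
\]
while $c$ stays fixed. So some such tree has $I(A;X)<I(U^{(2)};X)$. Choose $R_{Y^{(1)}}$ strictly between these numbers, and all other rates large. If parents depend on $i$ alone, $\bl U^{(2)}$ takes at most $M_1$ values for a given code. Lemma~\ref{lem:list}, with $F=U^{(2)}$ and $\mathcal C$ the code, gives $\epsilon_0\to1$. \hfill$\blacksquare$

\end{document}
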